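# Gaussian Variational Bayes with Persistent States: A Sharp Threshold for Inferential and Predictive Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Gaussian variational approximation to persistent latent states reproduces exact Bayesian inference on their innovation scale $\sigma$. The models covered include stochastic volatility with random walk, near-unit-root or rough dynamics. For random walk volatility with small $\sigma$, Jensen's gap is asymptotically $n\sigma^2/144$, and the variational posterior understates $\log\sigma$ by $\sqrt2\sigma/36$. It merges with the exact posterior if and only if $n\sigma^3\to0$, so inference can be exact while the gap diverges. For every small fixed $\sigma$ it is inconsistent. The same threshold governs prediction. For volatility with Hurst index $H$ sampled at high frequency, the condition becomes $H>1/4$. Finally, no information is lost beyond the threshold. A data-independent change of prior, which requires only variational fits to simulated samples, restores agreement with exact Bayes for samples as large as any power of $1/\sigma$.

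## 1 Introduction

Many state space models (SSMs) combine a slowly moving Gaussian state with a non-Gaussian measurement equation. Stochastic volatility (SV) is the leading case. The likelihood is an integral over $n$ states, and a popular way to avoid it is variational Bayes (VB) with a Gaussian approximation to the states (Tan and Nott, 2018; Chan and Yu, 2022; Loaiza-Maya and Nibbering, 2022).

Frazier, Loaiza-Maya and Martin (2021), hereafter FLM, argue that approximating the states creates an incidental parameter problem. They show that the variational point estimator is consistent if Jensen's gap, the distance between the log-likelihood and its variational lower bound, is $o(n)$. They exhibit inconsistency in a linear Gaussian model, using a zero-mean family with one variational parameter. Their simulations suggest that the cost to prediction becomes visible only in large samples. Three questions remain for the Gaussian approximation in which all means and covariances are optimized. How large is the gap? At what sample size does it start to matter? Can its effect be undone?

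Related work addresses parts of these questions. Wang and Titterington (2004) prove inconsistency of mean-field methods in linear SSMs. Turner and Sahani (2011) and Westling and McCormick (2019) point out that a loose bound need not cause bias. Wang et al. (2022) and Gassiat and Le Corff (2023) give upper bounds on risk for structured approximations. The closest sharp results that we know are those of Hall et al. (2011), for a Poisson mixed model whose latent variables are independent and one-dimensional. Ogden (2017) gives sufficient conditions for inference from an approximate likelihood to be valid. The high-dimensional analyses of Gaussian VB by Katsevich and Rigollet (2024), and of Laplace integrals by Katsevich and Katsevich (2026), take the dimension to be small relative to the sample size. In an SSM the two are equal.

We make three contributions. Let $M$ denote the number of observations over which the smoother effectively averages. First, we find Jensen's gap and the resulting bias, with their constants. They have orders $n/M^2$ and $1/M$, and VB merges with exact Bayes precisely when $n/M^3\to0$. We deduce that Gaussian VB is inconsistent in the random walk SV model with small fixed $\sigma$. Second, we show that the gap is nonrandom to the accuracy that matters for inference, so a change of prior removes its effect. Third, we show that prediction has the same threshold. Beyond it, the loss comes mainly from the biased parameter, and only at a smaller order from the approximate state distribution.

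We write $y_1^n=(y_1,\dots,y_n)$, and use $o_p$, $O_p$ and $\to_p$ in the usual way. Total variation distance takes values in $[0,1]$, $\Phi$ is the standard normal distribution function, and $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. A scalar added to a matrix stands for that multiple of the identity. All proofs are in the Appendix.

## 2 Persistent state space models: exact inference

With $\mathsf L$ the lag operator, consider

$$Y_t=X_t+e_t,\qquad (1-\rho\mathsf L)^dX_t=\sigma\eta_t,\qquad t\ge1, \tag{1}$$

where $X_t=0$ for $t\le0$. The sequences $\{e_t\}$ and $\{\eta_t\}$ are independent and i.i.d., and $\eta_t\sim N(0,1)$. The state is Markov when $d=1$ and fractionally integrated when $d<1$. Only $\sigma$ is unknown.

**Assumption 2.1.** The error $e_t$ has density $f=\exp(-V)$, where $V:\mathbb R\to\mathbb R$ is convex and smooth, and $|V^{(k)}|\le C_k(1+|V|)$ for each $k\ge1$.

**Assumption 2.2.** (i) $d\in(1/2,1]$ and $\sigma=M^{-d}e^\theta$, where $n^\delta\le M=M_n\le n^{1-\delta}$ for some $\delta>0$. (ii) $\rho=\rho_n\in(0,1]$ and $M(1-\rho)\to0$. (iii) The prior $p(\theta)$ is continuous and positive on a compact interval $\Theta$, and the true value $\theta_0$ is interior.

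Define

$$I=\mathbb EV''(e_1)=\mathbb EV'(e_1)^2,\qquad \alpha=\mathbb EV'''(e_1),\qquad \kappa=(I\sigma^2)^{1/(2d)}\asymp1/M.$$

Let $g(u)=(2\pi)^{-1}\int e^{iu\nu}(1+|\nu|^{2d})^{-1}\mathrm d\nu$ and $g_j=\int g^j$. Both $g_2$ and $g_3$ are positive. When $d=1$, $g(u)=e^{-|u|}/2$, $g_2=1/4$ and $g_3=1/12$. Set

$$J_n(\theta)=2g_2\,n\kappa,\qquad J_n=J_n(\theta_0).$$

Write $\ell_n(\theta)=\log p_\theta(y_1^n)$, let $\hat\theta^{ML}$ maximize it, and let $\pi$ be the exact posterior of $\theta$. The following benchmark has the form known for Gaussian errors (Gloter and Jacod, 2001).

**Lemma 2.1.** Under Assumptions 2.1 and 2.2, $J_n^{1/2}(\hat\theta^{ML}-\theta_0)\Rightarrow N(0,1)$ and $\|\pi-N(\hat\theta^{ML},J_n^{-1})\|_{TV}\to_p0$.

**Example 2.1 (Stochastic volatility).** Suppose returns equal $\exp(X_t/2)u_t$, with $u_t$ standard normal. Log squared returns are sufficient and satisfy (1) with $V(z)=(e^z-z+\log2\pi)/2$. Here $I=\alpha=1/2$. Assumption 2.1 also covers Student-$t$ returns, and duration models with gamma or Weibull errors.

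## 3 Persistent state space models: variational inference

### 3.1 Overview

The profiled evidence lower bound and Jensen's gap are

$$\mathcal L_n(\theta)=\max_{q=N(m,S)}\mathbb E_q\log\frac{p_\theta(x_1^n,y_1^n)}{q(x_1^n)},\qquad \Upsilon_n(\theta)=\ell_n(\theta)-\mathcal L_n(\theta).$$

The maximum runs over all means $m$ and all covariance matrices $S$. When $d=1$ the optimal $S^{-1}$ is tridiagonal, so the maximum is attained in a sparse-precision family of the kind used by Tan and Nott (2018).

Let $\hat\theta^{VB}$ maximize $\mathcal L_n$, and let

$$\hat q(\theta)\propto\exp\{\mathcal L_n(\theta)\}\,p(\theta).$$

This is the idealized variational posterior of FLM. It is also the $\theta$-marginal of the best approximation to the joint posterior under which the states are Gaussian given $\theta$.

### 3.2 The size of Jensen's gap

Define

$$\Gamma_n(\theta)=\frac{\alpha^2g_3}{12I^3}\,n\kappa^2,\qquad B_n=\frac{\Gamma_n'(\theta_0)}{J_n}=\frac{\alpha^2g_3\,\kappa(\theta_0)}{12\,d\,I^3g_2},\qquad \tau_n=J_n^{1/2}B_n .$$

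If $\alpha\neq0$, then $\tau_n^2\asymp n/M^3$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, $\sup_{\theta\in\Theta}|\Upsilon_n(\theta)-\Gamma_n(\theta)|=o_p(n/M^2)$.

The leading term increases with $\sigma$. The lower bound therefore favours state paths that are too smooth.

### 3.3 Merging, and lack of merging, with the exact posterior

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold.

(i) $\hat\theta^{VB}=\hat\theta^{ML}-B_n+o_p(1/M)$ and $\|\hat q-N(\hat\theta^{VB},J_n^{-1})\|_{TV}\to_p0$.

(ii) Let $\alpha\ne0$ and $\tau_n\to\tau\in[0,\infty]$. Then

$$\|\hat q-\pi\|_{TV}\to_p2\Phi(\tau/2)-1 .$$

The equal-tailed variational interval of level $2\Phi(z)-1$ has limiting coverage $\Phi(z-\tau)-\Phi(-z-\tau)$.

In particular, when $\alpha\neq0$, the two posteriors merge if and only if $n/M^3\to0$.

For $\alpha\ne0$ there are thus three regimes.

| Sample size | Jensen's gap | Variational posterior of $\theta$ |
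|---|---|---|
| $M\ll n\ll M^2$ | vanishes | merges with the exact posterior |
| $M^2\ll n\ll M^3$ | diverges | merges with the exact posterior |
| $n\gg M^3$ | diverges | has the correct width, but coverage tends to zero |

The gap is $o_p(n)$ in all three, so the criterion of FLM does not separate them. The next result concerns their setting, in which the model is held fixed as $n$ grows.

**Theorem 3.3.** Suppose Assumption 2.1 holds, $\alpha\ne0$ and $d=\rho=1$. For each $\epsilon\in(0,1)$ there is a $\sigma_*>0$ with the following property. Fix a true value $\sigma_0<\sigma_*$ and a continuous positive prior on $[\sigma_0/2,2\sigma_0]$, and put $B=\alpha^2\sigma_0/(36I^{5/2})$. Then, almost surely as $n\to\infty$,

$$\hat q\big\{\sigma:\ |\log(\sigma/\sigma_0)+B|>\epsilon B\big\}\to0 .$$

Hence $\hat q$ is inconsistent. Enlarging the support of the prior cannot restore mass to a small neighbourhood of $\sigma_0$.

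**Example 3.1 (Stochastic volatility revisited).** When $d=1$,

$$\Gamma_n=\frac{n\sigma^2}{144},\qquad B_n=\frac{\sqrt2\,\sigma_0}{36},\qquad \tau_n^2=\frac{n\sigma_0^3}{1296\sqrt2}.$$

At $\sigma_0=0.2$, these leading terms give a bias of $0.8\%$, which equals one standard error at $n\approx230{,}000$.

For high-frequency sampling over a fixed period, take $\rho=1$, $d=H+1/2$ and $\sigma=n^{-H}e^\theta$, with $H\in(0,1/2]$. The state is then a discretized Riemann–Liouville fractional Brownian motion, and

$$M=n^{2H/(2H+1)},\qquad \tau_n^2\asymp n^{(1-4H)/(2H+1)}.$$

Gaussian VB merges with exact Bayes if and only if $H>1/4$. It succeeds for Brownian log-volatility, and fails at the values near $0.1$ reported by Gatheral et al. (2018).

## 4 Implications

### 4.1 Inference on the global parameter

Far beyond the threshold, the remainder $o_p(1/M)$ in Theorem 3.2 need not be small relative to a standard error. Nevertheless, the whole effect of the gap can be removed. Let $\beta_n(\theta)$ be the lower median of the variational score $\mathcal L_n'(\theta)$ when the data are generated at $\theta$. Define

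$$\hat q^{\,a}(\theta)\propto\exp\{\mathcal L_n(\theta)\}\;p(\theta)\exp\Big\{-\int_{\min\Theta}^{\theta}\beta_n(u)\,\mathrm du\Big\}.$$

This is Gaussian VB under a different prior. The new prior does not depend on the observations. It can be computed by simulating from (1) and fitting the Gaussian approximation, without evaluating a likelihood.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, $\|\hat q^{\,a}-\pi\|_{TV}\to_p0$.

There is no restriction on $\tau_n$, and the gap may be as large as $n^{1-2\delta}$. Recentring a profile score is due to McCullagh and Tibshirani (1990), and Arellano and Bonhomme (2009) use priors to reduce incidental parameter bias. Balke et al. (2026) obtain consistency by correcting variational estimates through simulation. What Theorem 4.1 adds is that, with persistent states, such a correction loses no efficiency and recovers the exact posterior.

### 4.2 VB-based prediction

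Let $p^{E}_\theta$ be the exact density of $Y_{n+1}$ given $y_1^n$ and $\theta$. Let $p^G_\theta$ be the density obtained by drawing $x_1^n$ from the optimal Gaussian and then advancing (1) by one step. For a law $\nu$ on $\Theta$, write $p^E_\nu$ and $p^G_\nu$ for the corresponding mixtures. The exact Bayesian predictive is $p^E_\pi$, and the variational predictive is $p^G_{\hat q}$.

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold and $\alpha\ne0$. There are a constant $C$ and variables $Z_n^*\Rightarrow N(0,1)$ such that:

(i) $\sup_\nu d_H^2(p^G_\nu,p^E_\nu)=O_p(M^{-4}\log^Cn)$;

(ii) $n\,d_H^2(p^G_{\hat q},p^E_\pi)=\tfrac14\tau_n^2(Z_n^*)^2+o_p(1+\tau_n^2)$, and the same holds with $p^E_{\hat q}$ in place of $p^G_{\hat q}$;

(iii) $d_H^2(p^G_{\hat q^a},p^E_\pi)=o_p(1/n)+O_p(M^{-4}\log^Cn)$;

(iv) $d_H^2(p^E_\pi,p^E_{\theta_0})=O_p(1/n)$.

By (iv), $1/n$ is the natural scale for predictive error. On that scale, the error added by VB vanishes exactly when $n/M^3\to0$. Beyond the threshold it has order $M^{-3}$, which does not decrease with $n$.

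FLM suggest that approximating the states matters more for prediction than approximating the parameter posterior. Beyond the threshold, the order here is the reverse. Drawing the states exactly leaves the $M^{-3}$ term unchanged, whereas adjusting the prior removes it.

## 5 Discussion

With persistent states, the incidental parameter problem of Gaussian VB resembles that of a panel with $n/M$ units and $M$ observations per unit. The bias has order $1/M$ and the standard error has order $(M/n)^{1/2}$. Their ratio determines both inferential and predictive accuracy, and the bias can be removed without improving the state approximation.

Our results treat one unknown parameter and log-concave errors. They do not cover families that force $\theta$ to be independent of the states, or that restrict the state covariance matrix to be banded. Both restrictions are present in the Gaussian method that performs poorly in the experiments of FLM. The small constants in Example 3.1 suggest that these restrictions, more than Gaussianity, account for that performance. We have not proved this.

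## References

Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica* 77.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balke, N., Bonhomme, S. and Lamadon, T. (2026). Indirect variational inference: applications to earnings dynamics. arXiv:2607.15168.

Barber, D. and van de Laar, P. (1999). Variational cumulant expansions for intractable distributions. *J. Artif. Intell. Res.* 10.

Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *J. Mach. Learn. Res.* 14.

Chan, J. and Yu, X. (2022). Fast and accurate variational inference for large Bayesian VARs with stochastic volatility. arXiv:2206.08438.

Combes, J. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

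Dimock, J. (1974). Asymptotic perturbation expansion in the $P(\phi)_2$ quantum field theory. *Comm. Math. Phys.* 35.

Frazier, D., Loaiza-Maya, R. and Martin, G. (2021). Variational Bayes in state space models: inferential and predictive accuracy. arXiv:2106.12262.

Gassiat, É. and Le Corff, S. (2023). Variational excess risk bound for general state space models. arXiv:2312.09607.

Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018). Volatility is rough. *Quant. Finance* 18.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5.

Hall, P., Pham, T., Wand, M. and Wang, S. (2011). Asymptotic normality and valid inference for Gaussian variational approximation. *Ann. Statist.* 39.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52.

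Loaiza-Maya, R. and Nibbering, D. (2022). Efficient variational approximations for state space models. arXiv:2210.11010.

McCullagh, P. and Tibshirani, R. (1990). A simple method for the adjustment of profile likelihoods. *J. R. Stat. Soc. B* 52.

Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. *Biometrika* 104.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Comput.* 21.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.

Sweeting, T. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.* 8.

Tan, L. and Nott, D. (2018). Gaussian variational approximation with sparse precision matrices. *Stat. Comput.* 28.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Turner, R. and Sahani, M. (2011). Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*. Cambridge University Press.

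Wang, B. and Titterington, D. (2004). Lack of consistency of mean field and variational Bayes approximations for state space models. *Neural Process. Lett.* 20.

Wang, H., Bhattacharya, A., Pati, D. and Yang, Y. (2022). Structured variational inference in Bayesian state-space models. *AISTATS*, PMLR 151.

Westling, T. and McCormick, T. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. *J. Comput. Graph. Statist.* 28.

## Appendix A: Technical results

Put $N=n/M$, and take $n$ large throughout. We write $a\lesssim b$ if $|a|\le C(\log n)^Cb$, where $C$ may depend on the order of any derivative or moment involved. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A dot or $\partial$ denotes differentiation in $\theta$ with the data held fixed. Unmarked norms are Euclidean or operator norms. All estimates are uniform for $\theta$ and $\theta_0$ in a fixed compact interval whose interior contains $\Theta$.

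The main results rest on the following lemma, which is proved in Section A.2.

**Lemma A.1.** There are a statistic $F_n(\theta)=F_n(\theta;y_1^n)$ and a nonrandom function $\gamma_n(\theta;\theta_0)$, both smooth in $\theta$, with the following properties. Outside an event of negligible probability, and with nonrandom $o(\cdot)$ bounds:

(a) $|\Upsilon_n-F_n|\le n^{-2}$, and $F_n=\Gamma_n+o(n/M^2)$ in $C^2$ norm;

(b) $\mathcal L_n'(\theta)=\frac12(e^{2(\theta_0-\theta)}-1)J_n(\theta)+o(N)$ in $C^1$ norm.

In addition, uniformly in $\theta_0$,

(c) $\sup_\theta|F_n'(\theta)-\gamma_n'(\theta;\theta_0)|=o_p(\sqrt N)$, where the prime refers to the first argument.

### A.1 Proofs of main results

**Proof of Theorem 3.1.** Apply Lemma A.1(a), noting that $n^{-2}=o(n/M^2)$. ∎

**Proof of Lemma 2.1 and Theorem 3.2.** Put $\tilde\ell=\mathcal L_n+F_n$. On the event in Lemma A.1, $|\tilde\ell-\ell_n|\le n^{-2}$, and (b) holds for $\tilde\ell$ as well as for $\mathcal L_n$.

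Let $U$ be either of these two functions. Then $U'/N$ converges in $C^1$ to a function whose only zero is $\theta_0$ and whose slope there is negative. So $U$ has a unique maximizer $\theta_U\to\theta_0$, and

$$U(\theta)\le U(\theta_U)-cN(\theta-\theta_U)^2\ \text{ on }\Theta,\qquad U''=-J_n\{1+o(1)\}\ \text{ on shrinking neighbourhoods of }\theta_0. \tag{2}$$

By dominated convergence, under the density proportional to $e^Up$, the law of $J_n^{1/2}(\theta-\theta_U)$ tends to $N(0,1)$ in total variation and in all moments. Write $\tilde\theta$ for the maximizer of $\tilde\ell$. The same conclusion holds for $\pi$, centred at $\tilde\theta$. Also, (2) gives $|\hat\theta^{ML}-\tilde\theta|\le Cn^{-1}N^{-1/2}$.

Next, $\mathcal L_n'(\tilde\theta)=-F_n'(\tilde\theta)=-\Gamma_n'(\theta_0)+o(n/M^2)$, while $\mathcal L_n'(\hat\theta^{VB})=0$. The mean value theorem gives $\tilde\theta-\hat\theta^{VB}=B_n+o(1/M)$. This proves Theorem 3.2(i).

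For asymptotic normality we use the device of Sweeting (1980). Take any sequence $\theta_n\in\Theta$, and put $J=J_n(\theta_n)$ and $Z_n=\tilde\ell'(\theta_n)/\sqrt J$. Let $\mathcal A_n$ be the set of samples on which $\sup|\tilde\ell-\ell_n|\le n^{-2}$ and $|\tilde\ell''(\theta)/J+1|\le c_n$ for all $|\theta-\theta_n|\le N^{-1/4}$. If $c_n\to0$ slowly enough, the event of Lemma A.1 implies $\mathcal A_n$ whenever the true value is within $N^{-1/4}$ of $\theta_n$. On $\mathcal A_n$, uniformly for bounded $h$,

$$\ell_n(\theta_n+h/\sqrt J)-\ell_n(\theta_n)=hZ_n-h^2/2+o(1). \tag{3}$$

Since $P_{\theta_n+h/\sqrt J}(\mathcal A_n)\to1$, a change of measure gives

$$\mathbb E_{\theta_n}[e^{hZ_n}1_{\mathcal A_n}]\to e^{h^2/2}\quad\text{for every }h. \tag{4}$$

Hence $Z_n\Rightarrow N(0,1)$ under $P_{\theta_n}$. Taking $\theta_n=\theta_0$, (2) gives $J_n^{1/2}(\tilde\theta-\theta_0)=Z_n+o_p(1)$, which completes Lemma 2.1.

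If $\alpha\ne0$, the two posteriors are asymptotically normal with the same variance, and their centres are $\tau_n\{1+o_p(1)\}$ standard deviations apart. Theorem 3.2(ii) follows. ∎

**Proof of Theorem 3.3.** Put $M=1/\sigma_0$, $\theta=\log(\sigma/\sigma_0)$ and $k=\lceil M^5\rceil$. As $M\to\infty$, samples of length $k$ satisfy Assumption 2.2, with $N\sim M^4$. In this proof $\lesssim$ hides powers of $\log M$.

Define $\mathcal L_k^\circ$ in the same way as $\mathcal L_k$, but delete the term $-\mathbb E_qx_1^2/(2\sigma^2)$ from the objective. This criterion is unchanged when a constant is added to the data. Since it is at most the logarithm of the corresponding integral, $\mathcal L_k^\circ\le Ck$.

Let $\mathcal E$ be the event on which Lemma A.1(a,b) and Remark A.1 hold at length $k$. Its complement has negligible probability. On $\mathcal E$, an optimizer for $\mathcal L_k^\circ$ has $\mathbb E_q(x_t-X_t)^2\lesssim1/M$ for all $t$. Using it as a candidate in $\mathcal L_k$ gives $0\le\mathcal L_k^\circ-\mathcal L_k\lesssim M$.

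Now cut a sample of length $n$ into blocks of length $k$.

*Upper bound.* Drop the quadratic terms that join the blocks, and use subadditivity of entropy. This bounds $\mathcal L_n$ by the sum of the i.i.d. block criteria $\mathcal L_k^\circ$.

*Lower bound.* Use a product of block distributions. In each block take the optimizer above on $\mathcal E$, and take independent $N(X_t,1)$ coordinates otherwise. The expected cost of each junction is $\lesssim\sigma^{-2}M^{-1}\lesssim M$. Blocks where $\mathcal E$ fails contribute negligibly in expectation, by Cauchy–Schwarz, because the objective for the second choice has second moment polynomial in $M$.

The final incomplete block contributes $o(n)$ to both bounds. Put $\mathcal M(\theta)=\mathbb E[\mathcal L_k(\theta)1_{\mathcal E}]$. The block terms are continuous in $\theta$ and have integrable envelopes, so the uniform law of large numbers gives

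$$\limsup_{n\to\infty}\sup_\theta|k\mathcal L_n(\theta)/n-\mathcal M(\theta)|\lesssim M\quad\text{a.s.} \tag{5}$$

The function $\mathcal M$ satisfies Lemma A.1(b), and hence (2). By (4), $\mathbb E|\tilde\ell'(0)1_{\mathcal E}|=O(M^2)$. Therefore $\mathcal M'(0)=-\Gamma_k'(0)+o(M^3)$, and $\mathcal M$ is maximized at $-B\{1+o(1)\}$. By (2), $\mathcal M$ lies at least $c\epsilon^2M^2$ below its maximum wherever $|\theta+B|>\epsilon B$. For large $M$ this dominates the error in (5), so the $\hat q$-mass of that set decays exponentially in $n$. ∎

**Proof of Theorem 4.1.** For any sequence $\theta_n\in\Theta$, Lemma A.1(c) gives, under $P_{\theta_n}$,

$$\mathcal L_n'(\theta_n)=J_n(\theta_n)^{1/2}Z_n-\gamma_n'(\theta_n;\theta_n)+o_p(\sqrt N).$$

Since $Z_n\Rightarrow N(0,1)$, we obtain $\beta_n(\theta)=-\gamma_n'(\theta;\theta)+o(\sqrt N)$, uniformly on $\Theta$.

We next control the dependence of $\gamma_n$ on its second argument. By Lemma A.1(c), there is a sequence $c_n\to0$ such that the set of samples

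$$\mathcal B(u)=\Big\{\sup_\theta|F_n'(\theta)-\gamma_n'(\theta;u)|\le c_n\sqrt N\Big\}$$

has $P_u$-probability tending to one, uniformly in $u$. If $|u_n-u_n'|\le N^{-1/2}$, then $P_{u_n}$ and $P_{u_n'}$ are mutually contiguous, by (3) and Le Cam's first lemma. So for large $n$, $\mathcal B(u)$ and $\mathcal B(u')$ intersect whenever $|u-u'|\le N^{-1/2}$. For such pairs,

$$\sup_\theta|\gamma_n'(\theta;u)-\gamma_n'(\theta;u')|\le2c_n\sqrt N .$$

Moving from $\theta_0$ to $\theta$ in steps of length $N^{-1/2}$ yields

$$|\gamma_n'(\theta;\theta)-\gamma_n'(\theta;\theta_0)|\le2c_n(\sqrt N+N|\theta-\theta_0|).$$

Let $U=\mathcal L_n-\int\beta_n$. Then $U'-\tilde\ell'=-F_n'-\beta_n=o_p(1)(\sqrt N+N|\theta-\theta_0|)$, uniformly in $\theta$. Up to an additive constant, therefore,

$$U(\theta)=\tilde\ell(\theta)+o_p(1)\{1+N(\theta-\tilde\theta)^2\}.$$

By (2) and dominated convergence, $\hat q^{\,a}$ has the same normal limit as $\pi$, in total variation and in moments. ∎

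**Proof of Theorem 4.2.** Part (i) follows from Lemma A.8(a) and the joint convexity of $d_H^2$.

For (ii), apply Lemma A.8(b) to $\hat q$ and $\pi$, with $s_n=M^{-1}+N^{-1/2}$. Their means differ by $B_n+o_p(s_n)$, and $ns_n^2/M\asymp1+\tau_n^2$. This gives the stated expansion for $n\,d_H^2(p^G_{\hat q},p^G_\pi)$. By (i), either superscript can be changed to $E$, because $nM^{-4}\log^Cn=o(\tau_n^2)$.

For (iii) and (iv), argue in the same way with $s_n=N^{-1/2}$. The mean of $\pi$ differs from that of $\hat q^{\,a}$ by $o_p(s_n)$, and from $\theta_0$ by $O_p(s_n)$. ∎

### A.2 Additional lemmas

Let $D$ be the $n\times n$ lower triangular matrix of $(1-\rho\mathsf L)^d/\sigma$. With $X$ the vector of true states and $\phi=e^{\theta_0-\theta}$, we have $DX=\phi\eta$. Define

$$K=D'D,\quad G=(K+I)^{-1},\quad \psi_t=V'(e_t),\quad w_t=V''(e_t),\quad W=\operatorname{diag}(w_t),\quad b=\psi-KX.$$

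Recall that $I$ is the scalar Fisher information. Let $\iota_t$ be the $t$-th unit vector, and put $\varepsilon=M^{-1/4}$. Note that $\dot K=-2K$ and $\dot G=2G-2IG^2$.

Assumption 2.1 and Grönwall's inequality give $|V^{(k)}(z+u)|\le C_ke^{C|u|}(1+|V(z)|)$. Since $\int e^{-V/2}<\infty$, every $V^{(k)}(e_t)$ has exponential tails.

We also use a consequence of the Gagliardo–Nirenberg inequality on an interval. That inequality states that $\|u^{(j)}\|_\infty\le C(\|u\|_{L^2}^{1-a}\|u^{(k)}\|_\infty^a+\|u\|_{L^2})$, with $a=(2j+1)/(2k+1)$ and $j<k$. Taking $k$ large gives:

> **(Interpolation)** Suppose $\|u_n\|_{L^2}\le c_n$, where $c_n\ge n^{-A}$, and $\|\partial^ku_n\|_\infty\lesssim n^A$ for every $k$, with $A$ fixed. Then $\|\partial^ju_n\|_\infty=O(n^cc_n)$ for every $j$ and every $c>0$.

**Lemma A.2.** Let $\Lambda$ be diagonal with $K+\Lambda\ge(K+I)/2$, and put $S=(K+\Lambda)^{-1}$. Then

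$$\max_{s,t}|S_{st}|\le C/M,\qquad\max_t\sum_s|S_{st}|\le C .$$

In particular these bounds hold for $G$, and hence for each $\partial^kG$.

*Proof.* Since $\operatorname{Re}(1-\rho z)^d\ge0$ on the unit disc, $(1+D)^{-1}$ is the causal filter with transfer function $\{1+(1-\rho z)^d/\sigma\}^{-1}$. By Parseval's identity, its squared coefficients sum to at most $C\int(1+|\nu|^{2d}/\sigma^2)^{-1}\mathrm d\nu\le C/M$. Thus

$$u_t^2\le (C/M)\,u'(K+I)u\quad\text{for all }u. \tag{6}$$

This bounds $S_{tt}$, and hence every $|S_{st}|$.

For the row sums we use the weighting argument of Combes and Thomas (1973). The coefficients $c_k$ of $(1-\rho z)^d$ satisfy $|c_k|\le Ck^{-1-d}$, and they vanish for $k\ge2$ if $d=1$. Fix $a\in(1/2,d)$. Splitting the sum at $k=RM$ gives, for $R\ge1$,

$$\sigma^{-1}\sum_{k\ge1}|c_k|\min\Big\{\frac k{RM},\Big(\frac k{RM}\Big)^a\Big\}\le CR^{-d}. \tag{7}$$

Let $\varpi$ be diagonal with entries $\varpi_s=(1+|s-t|/(RM))^a$. By (7) and Schur's test, $\|\varpi^{\pm1}D\varpi^{\mp1}-D\|\le CR^{-d}$. For $u=\varpi S\iota_t$,

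$$S_{tt}=\langle\varpi^{-1}D\varpi u,\ \varpi D\varpi^{-1}u\rangle+u'\Lambda u\ge(\tfrac12-CR^{-d})\,u'(K+I)u .$$

Taking $R$ to be a large constant gives $\|u\|^2\le C/M$. Since $\sum_s\varpi_s^{-2}\le CM$, Cauchy–Schwarz completes the proof. ∎

**Lemma A.3.** Let $G^{(t)}$ denote the matrix $G$ for a sample of length $t$, with the same $\sigma$ and $\rho$. In every $C^k$ norm,

$$2\operatorname{tr}[(IG)^2]=J_n(\theta)+o(N),\qquad \frac{\alpha^2}{12}\sum_{s,t}G_{st}^3=\Gamma_n(\theta)+o(n/M^2).$$

In the same norms, $G^{(t)}_{tt}-G^{(n+1)}_{n+1,n+1}=o(1/M)$, uniformly for $\sqrt{nM}\le t\le n$.

*Proof.* For an interval $T\subset\mathbb Z$, possibly infinite, let $D_T$ be the compression of $(1-\rho\mathsf L)^d/\sigma$ to $\ell^2(T)$. Put $G_T=(D_T'D_T+I)^{-1}$ and $\langle u,u'\rangle_T=\langle D_Tu,D_Tu'\rangle+I\langle u,u'\rangle$. The vector $G_T\iota_t$ represents evaluation at $t$ in this inner product. The proof of (6) applies on $T$, so this vector has norm at most $CM^{-1/2}$.

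Let $t\in T\subset T'$, and suppose that $\chi_s=(1-|s-t|/(RM))_+$ vanishes on $T'\setminus T$. By (7), $\|D_{T'}\chi-\chi D_{T'}\|\le CR^{-d}$. Put $h=G_{T'}\iota_t$. Commuting $\chi$ twice gives, for $u\in\ell^2(T)$,

$$\big|\langle\chi h,u\rangle_T-\langle h,\chi u\rangle_{T'}\big|\le CR^{-d}M^{-1/2}\|u\|_T .$$

Since $\langle h,\chi u\rangle_{T'}=u_t$, we get $\|\chi h-G_T\iota_t\|_T\le CR^{-d}M^{-1/2}$. This also holds when $T=T'$. Together with (6), the two bounds give

$$\|G_T\iota_t-G_{T'}\iota_t\|\le CR^{-d}M^{-1/2},\qquad |(G_T)_{tt}-(G_{T'})_{tt}|\le CR^{-d}/M .$$

Take $R=\sqrt N$. The choice $T=[1,t]$, $T'=(-\infty,t]$ proves the last assertion in $C^0$, since $(G_{T'})_{tt}$ does not depend on $t$.

Now take $T=[1,n]$ and $T'=\mathbb Z$. For all but $o(n)$ values of $t$, and for $j=2,3$, the sum $\sum_sG_{st}^j$ is within $o(M^{1-j})$ of its value on $\mathbb Z$. The remaining values of $t$ are controlled by Lemma A.2.

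The symbol of $G_{\mathbb Z}$ is $\hat G(\nu)=(I+|1-\rho e^{i\nu}|^{2d}/\sigma^2)^{-1}$. We have $I\hat G(\kappa\nu)\to(1+|\nu|^{2d})^{-1}$, with domination by a multiple of the limit on $|\kappa\nu|\le\pi$. The two sums on $\mathbb Z$ are therefore

$$\frac1{2\pi}\int\hat G^2\sim\frac{\kappa g_2}{I^2},\qquad \frac1{4\pi^2}\iint\hat G(\nu)\hat G(\nu')\hat G(\nu+\nu')\sim\frac{\kappa^2g_3}{I^3}.$$

Finally, by Lemma A.2, the normalized quantities have bounded derivatives of every order. Convergence therefore holds in every $C^k$ norm. ∎

Put $\zeta=D(X+Gb)=\phi Q\eta+DG\psi$, where $Q=1-DGD'=I(DD'+I)^{-1}$. The matrix $Q$ has the same eigenvalues as $IG$, so

$$\mathbb E\|\zeta\|^2=(\phi^2-1)\operatorname{tr}[(IG)^2]+\operatorname{tr}(IG). \tag{8}$$

Let $l=(\log n)^{C_0}$. For $j=1,2$, let $\mathcal E_j$ be the set of $\omega=(e,\eta)\in\mathbb R^{2n}$ such that, for all $\theta$:

- **(E1)** $\max_t(|V(e_t)|+|\eta_t|)<jl$;
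- **(E2)** $\|G^{1/2}(W-I)G^{1/2}\|+\|G\psi\|_\infty+\|GKX\|_\infty<jlM^{-1/2}$;
- **(E3)** $\|G(W-I)Gb\|_\infty<jl/M$;
- **(E4)** $\big|\|\zeta\|^2-\mathbb E\|\zeta\|^2\big|+\big|\sum_tG_{tt}(w_t-I)\big|<jl\sqrt N$;
- **(E5)** $\max_t\big|\sum_sG_{st}^3\{V'''(e_s)-\alpha\}\big|<jlM^{-5/2}$.

**Lemma A.4.** For $C_0$ large, $P(\mathcal E_1^c)$ is negligible. For some $C_1$, $\mathcal E_2$ contains the $2n^{-C_1}$-neighbourhood of $\mathcal E_1$.

*Proof.* Exponential tails give (E1). Now fix $\theta$. Each scalar statistic in (E2)–(E5) is a linear or quadratic form in the independent centred vectors $(\eta_t,\psi_t,w_t-I,V'''(e_t)-\alpha)$. By at most two applications of Burkholder's inequality, such a form has centred $L^r$ norm at most $Cr^C$ times the Euclidean norm of its coefficients.

By Lemma A.2 and $GKG\le G$, the coefficient norms in (E2)–(E5) are, respectively, $O(M^{-1/2})$, $O(M^{-1})$, $O(\sqrt N)$ and $O(M^{-5/2})$. The only uncentred statistic is the one in (E3), whose mean is $\sum_sG_{ts}G_{ss}\mathbb E[(w_1-I)\psi_1]=O(1/M)$. Markov's inequality with $r=\log^2n$ gives negligible failure probabilities.

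For the operator norm in (E2), truncate $w_t$ at $\log^3n$, which changes its mean negligibly. The centred summands $(w_t-\mathbb Ew_t)G^{1/2}\iota_t\iota_t'G^{1/2}$ have norm at most $R\lesssim1/M$. The sum of their second moments has norm $s^2\le C/M$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of exceeding $x$ by $2n\exp\{-x^2/(2s^2+2Rx/3)\}$, which suffices.

Near the set defined by (E1), all the statistics are $n^C$-Lipschitz in $(\theta,\omega)$. A union bound over a polynomial grid gives uniformity in $\theta$, and the second assertion follows as well. ∎

The variational objective is smooth and strongly concave in $m$ and the Cholesky factor of $S$ (Challis and Barber, 2013). Its maximizer is therefore unique and smooth in $(\theta,y_1^n)$. For $Z\sim N(0,1)$, put $\mathcal V_k(z,v)=\mathbb EV^{(k)}(z+\sqrt vZ)$, so that $\partial_v\mathcal V_k=\mathcal V_{k+2}/2$. Write

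$$v_t=S_{tt},\qquad\mu=m-X,\qquad a_{k,t}=\mathcal V_k(y_t-m_t,v_t),\qquad\Lambda=\operatorname{diag}(a_2).$$

The first-order conditions (Opper and Archambeau, 2009) are

$$Km=a_1,\qquad S^{-1}=K+\Lambda. \tag{9}$$

**Lemma A.5.** On $\mathcal E_2$, Lemma A.2 applies to $S$, and for all $j,k\ge0$,

$$\|\partial^k\mu\|_\infty\lesssim M^{-1/2},\qquad\partial^kS_{st}\lesssim M^{-1},\qquad\sum_s|\partial^kS_{st}|\lesssim1,\qquad\partial^ka_{j,t}\lesssim1 .$$

Moreover,

$$a_{j,t}-V^{(j)}(e_t)\lesssim M^{-1/2},\qquad S_{st}-G_{st}\lesssim M^{-3/2},$$

$$\|\mu-Gb\|_\infty\lesssim M^{-1},\qquad\|D(\mu-Gb)\|^2\lesssim nM^{-3/2}.$$

*Proof.* By (E2), Lemma A.2 applies to $S_0=(K+W)^{-1}$. The identity $S_0=\{1-S_0(W-I)\}G$ then gives

$$\|S_0u\|_\infty\lesssim\|Gu\|_\infty\quad\text{for every }u. \tag{10}$$

With $\mathcal N_t=\mathcal V_1(e_t-\mu_t,v_t)-\psi_t+w_t\mu_t$, equations (9) become

$$\mu=S_0b+S_0\mathcal N(\mu,v),\qquad v_t=\big[\{K+\operatorname{diag}\mathcal V_2(e-\mu,v)\}^{-1}\big]_{tt}. \tag{11}$$

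Consider the box $\|\mu\|_\infty\le\varepsilon$, $0\le v_t\le\varepsilon^2$. There, $\mathcal N_t\lesssim\varepsilon^2$ and $\mathcal V_2-w_t\lesssim\varepsilon$, so Lemma A.2 applies to the inverse in (11). The two right-hand sides are $\lesssim M^{-1/2}$ and at most $C/M$, so they map the box into itself.

In sup norms, the derivatives of the first right-hand side in $\mu$ and $v$ are $\lesssim\varepsilon$ and $\lesssim1$. Both derivatives of the second are $\lesssim1/M$, because $\sum_sS_{st}^2\le C/M$. The map is thus a contraction, with constant $\lesssim\varepsilon$, in the norm $\max(\|\mu\|_\infty,\|v\|_\infty/\varepsilon)$. By concavity its fixed point is the optimum.

This proves the bounds with $k=0$ and the bound on $a_{j,t}-V^{(j)}(e_t)$. It also gives $\mathcal N_t\lesssim1/M$.

For derivatives we use

$$\dot S_0=2S_0-2S_0WS_0,\qquad \dot S=2S-S(2\Lambda+\dot\Lambda)S,$$

$$\partial(S_0\psi)=2(1-S_0W)S_0\psi,\qquad\partial(S_0KX)=-2S_0W\,S_0KX .$$

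With (10) and (E2), these give $\|\partial^k(S_0b)\|_\infty\lesssim M^{-1/2}$. Now differentiate (11) $k$ times. The terms containing $(\partial^k\mu,\partial^kv)$ are the Jacobian of the contraction applied to that pair. By induction, the other terms are $\lesssim M^{-1/2}$ in the first equation and $\lesssim M^{-1}$ in the second. So the pair is $\lesssim M^{-1/2}$ in the contraction norm. The bounds on $\partial^ka_{j,t}$ and $\partial^kS$ follow.

By (E2) and $\|\Lambda-W\|\lesssim M^{-1/2}$, we have $\|G^{-1/2}SG^{-1/2}-1\|\lesssim M^{-1/2}$. This bounds $S_{st}-G_{st}$. Next,

$$\mu-Gb=S_0\mathcal N-S_0(W-I)Gb,$$

which is $\lesssim1/M$ in sup norm by (10) and (E3). Finally, $(K+I)(\mu-Gb)=\mathcal N-(W-I)\mu$ is $\lesssim M^{-1/2}$ in sup norm. Taking its inner product with $\mu-Gb$ gives the last bound. ∎

**Remark A.1.** Suppose $d=\rho=1$ and the first row of $D$ is replaced by zero. Inequality (6) still holds, as is seen by comparing $u_t$ with the average of $u$ over $\lceil M\rceil$ adjacent sites. The rest of the proof of Lemma A.2, the verification of (E1) and (E2), and the contraction argument are unchanged. So, outside an event of negligible probability, the modified concave objective has a maximizer with $\mu_t^2+v_t\lesssim1/M$ for all $t$.

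**Lemma A.6.** On $\mathcal E_2$, the conclusion of Lemma A.1(b) holds.

*Proof.* By the envelope theorem and (9),

$$\mathcal L_n'=m'Km+\operatorname{tr}(KS)-n=\|\zeta+D(\mu-Gb)\|^2-\operatorname{tr}(\Lambda S).$$

By (E4) and Lemma A.5, the two terms equal $\mathbb E\|\zeta\|^2$ and $\operatorname{tr}(IG)$, up to errors $\lesssim NM^{-1/4}+\sqrt N$. By (8), therefore,

$$\mathcal L_n'=(\phi^2-1)\operatorname{tr}[(IG)^2]+O(Nn^{-c})\quad\text{for some }c>0 .$$

Since $\|D\|\le Cn$, Lemma A.5 shows that every derivative of the error is $\lesssim n^3$. Interpolation and Lemma A.3 complete the proof. ∎

Put $\xi=m-x$. Colons denote Wick products with respect to $q=N(0,S)$, so that ${:}\xi_t^k{:}$ is the monic Hermite polynomial of degree $k$ for variance $v_t$. Formal expansions around a variational optimum go back at least to Barber and van de Laar (1999). We control the remainder by repeated integration by parts, as is done in constructive field theory (Dimock, 1974).

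**Lemma A.7.** There is a statistic $F_n$ such that the following hold on $\mathcal E_2$.

(a) The conclusion of Lemma A.1(a) holds, $\partial^kF_n\lesssim nM^{-2}$ for every $k$, and $\|\nabla_\omega F_n\|\lesssim\sqrt nM^{-2}$.

(b) The posterior of $\xi$ given $\theta$ is within negligible total variation distance of a law $\pi_1$ such that $\mathbb E_{\pi_1}e^{cM\xi_t^2}\le C$ and $\mathbb E_{\pi_1}{:}\xi_t^k{:}\lesssim M^{-2}$, for all $t$ and all $k\ge1$.

*Proof.* **Step 1: the gap as a Gaussian expectation.** Define

$$h_{r,t}(u)=V(y_t-m_t+u)-\sum_{k=0}^ra_{k,t}\,{:}u^k{:}/k!\,.$$

Its derivatives of orders $0,\dots,r$ have mean zero under $N(0,v_t)$, and its derivative of order $r+1$ is $\lesssim e^{C|u|}$. Downward induction on $j$ gives

$$h_{r,t}^{(j)}(u)\lesssim(|u|+M^{-1/2})^{r+1-j}e^{C|u|},\qquad0\le j\le r+1. \tag{12}$$

By (9), the linear and quadratic terms cancel in $\log p_\theta(x,y)-\log q$, which therefore equals $\mathcal L_n-\sum_th_{2,t}(\xi_t)$. Hence

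$$\Upsilon_n=\log\mathbb E_q\exp\Big\{-\sum_th_{2,t}(\xi_t)\Big\}.$$

**Step 2: localization.** Let $R_t$ agree with $h_{2,t}$ on $[-\varepsilon,\varepsilon]$, and continue it quadratically on each side as a $C^2$ function. By (12), $R_t''\lesssim\varepsilon$ everywhere and $R_t'(0)\lesssim1/M$. Put $\mathcal R=\sum_tR_t(\xi_t)$. For $\lambda\in[0,1]$, let $\pi_\lambda\propto e^{-\lambda\mathcal R}q$, with expectation $\mathbb E_\lambda$.

The Hessian of $-\log\pi_\lambda$ is at least $S^{-1}/2$. Gaussian concentration for strongly log-concave laws (Bakry et al., 2014, Chapter 5) then gives $\mathbb E_\lambda e^{u(\xi_t-\mathbb E_\lambda\xi_t)}\le e^{u^2v_t}$ for all real $u$. Integration by parts gives $\mathbb E_\lambda\xi=-\lambda S\,\mathbb E_\lambda\nabla\mathcal R$, so

$$\|\mathbb E_\lambda\xi\|_\infty\lesssim M^{-1}+\varepsilon\big(\|\mathbb E_\lambda\xi\|_\infty+M^{-1/2}\big).$$

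It follows that $\|\mathbb E_\lambda\xi\|_\infty\le M^{-1/2}$, and hence

$$\mathbb E_\lambda e^{cM\xi_t^2}\le C,\qquad\pi_\lambda(\|\xi\|_\infty>\varepsilon/2)\le\varepsilon':=Cne^{-c\sqrt M}. \tag{13}$$

To transfer this to the true posterior, let $\Psi(z)$ be the posterior probability of $\{\|\xi\|_\infty\le z\}$. The posterior is log-concave, so $\log\Psi$ is concave (Prékopa, 1973). On $\{\|\xi\|_\infty\le\varepsilon\}$ the posterior is proportional to $\pi_1$, so $\Psi(\varepsilon)/\Psi(\varepsilon/2)\le1+2\varepsilon'$. Concavity gives

$$\log\Psi(z)-\log\Psi(\varepsilon)\le4z\varepsilon'/\varepsilon\quad\text{for }z\ge\varepsilon .$$

The negative log posterior has Hessian at least $K\ge n^{-2}$, and its gradient at $\xi=0$ is $(R_t'(0))_t$. So the posterior mean of $\|\xi\|^2$ is at most $n^C$. Taking $z=(\varepsilon')^{-1/2}$ and using Markov's inequality shows that $1-\Psi(\varepsilon)$ is negligible.

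Both laws thus put all but negligible mass on a set where their unnormalized densities agree. They are negligibly far apart in total variation, and up to a negligible error,

$$\Upsilon_n=\log\mathbb E_qe^{-\mathcal R}=-\int_0^1\mathbb E_\lambda\mathcal R\,\mathrm d\lambda. \tag{14}$$

**Step 3: expansion.** Fix a large integer $r$. By (12) and (13), replacing $R_t$ by $\sum_{k=3}^ra_{k,t}{:}\xi_t^k{:}/k!$ changes $R_t$ and $R_t'$ by $\lesssim M^{-r/2}$ in $L^2(\pi_\lambda)$. Make this replacement in (14). Gaussian integration by parts gives

$$\mathbb E_\lambda\,{:}\xi_{t_1}\cdots\xi_{t_k}{:}=-\lambda\sum_sS_{t_1s}\,\mathbb E_\lambda\big[{:}\xi_{t_2}\cdots\xi_{t_k}{:}\;R_s'(\xi_s)\big]. \tag{15}$$

Replace $R_s'$ by its polynomial, and multiply out by Wick's rule. That rule writes a product of two Wick products as a sum over partial pairings between the two groups. Each pair contributes an entry of $S$, and the unpaired variables form a single Wick product. We can then apply (15) again.

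Each resulting term is indexed by a connected multigraph without loops. Suppose it has $j$ vertices, $E$ edges and $i$ unpaired legs. Let $k_1,\dots,k_j\ge3$ be the degrees, counting legs. Up to a numerical constant and a power of $\lambda$, the term is

$$\sum_{t_1,\dots,t_j}\ \prod_{u=1}^ja_{k_u,t_u}\prod_{\text{edges }uu'}S_{t_ut_{u'}}\ \mathbb E_\lambda\,{:}\prod_{\text{legs at }u}\xi_{t_u}{:}\,. \tag{16}$$

Choose a spanning tree. Bound each edge outside the tree by $C/M$, and bound the expectation by $CM^{-i/2}$. Then sum from the leaves inward, using the row-sum bound of Lemma A.2. Since $2E+i=\sum k_u$, the term is

$$\lesssim nM^{-(E-j+1)-i/2}=nM^{-1-\sum_u(k_u-2)/2}. \tag{17}$$

Each use of (15) adds one vertex. Stop expanding a term when it has no legs or has $r$ vertices. The number of terms depends only on $r$. The terms that still have legs, and all replacement errors, are $\lesssim nM^{-r/2}$. This is $o(n^{-2})$ for $r$ large.

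Define $F_n$ to be the sum of the terms without legs, integrated over $\lambda$. It is a fixed polynomial in the $a_{k,t}$ and $S_{st}$, and so is a smooth function of $(\theta,y_1^n)$. We have shown that $|\Upsilon_n-F_n|\le n^{-2}$.

**Step 4: the leading graph.** A graph with no legs and no loops has at least two vertices, and $\sum(k_u-2)$ is even. This sum equals $2$ only for two vertices joined by three edges. That graph has coefficient $\int_0^1\lambda\cdot\frac16\cdot\frac12\cdot2\,\mathrm d\lambda=\frac1{12}$. By (17),

$$F_n-\frac1{12}\sum_{s,t}a_{3,s}a_{3,t}S_{st}^3\lesssim nM^{-3}.$$

By Lemma A.5 we may replace $a_{3,t}$ by $V'''(e_t)$, and $S$ by $G$. By (E5) we may then replace $V'''(e_t)$ by $\alpha$. Each replacement costs $\lesssim nM^{-5/2}$.

Lemma A.5 also shows that (17) holds for every $\theta$-derivative of a term without legs, so $\partial^kF_n\lesssim nM^{-2}$. Interpolation and Lemma A.3 now give $F_n=\Gamma_n+o(n/M^2)$ in $C^2$.

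**Step 5: sensitivity to the data.** Put $z=y-m$, and let $\circ$ denote the entrywise product. Differentiating (9) in $\omega$ gives

$$\mathrm dz=(1-S\Lambda)\,\mathrm de+\phi SD'\,\mathrm d\eta-\tfrac12S(a_3\circ\mathrm dv),\qquad \mathrm dv=-(S\circ S)\big(a_3\circ\mathrm dz+\tfrac12a_4\circ\mathrm dv\big).$$

Since $\|S\|+\|SD'\|\le C$ and $\|S\circ S\|\le C/M$, we get $\|\mathrm dz\|+\|\mathrm dv\|\lesssim\|\mathrm d\omega\|$. Hence $\sum_t|\mathrm da_{k,t}|\lesssim\sqrt n\|\mathrm d\omega\|$.

In a term of $F_n$, the differential acts on a vertex or on an edge. Because $\mathrm dS=-S\,\mathrm d\Lambda\,S$, the second case subdivides the edge by a vertex of weight $-\mathrm da_{2,t}$, leaving $E-j$ unchanged. In both cases, root the spanning tree at the differentiated vertex. The argument for (17) bounds the result by a quantity $\lesssim M^{-2}\sum_t|\mathrm da_{k,t}|$. This completes (a).

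**Step 6: marginal moments.** Apply the expansion of Step 3 to $\mathbb E_1{:}\xi_t^k{:}$. The graphs now have a root of degree $k$, whose index $t$ is not summed. A graph with no legs and $j\ge1$ further vertices is $\lesssim M^{-(E-j)}$, where

$$E-j=\tfrac12\Big\{k+\sum_u(k_u-2)\Big\}$$

is a positive integer. The value $1$ would require $k=1$ and a single further vertex of degree three, which is impossible without a loop. So $E-j\ge2$. With Step 2, this proves (b). ∎

**Proof of Lemma A.1.** Parts (a) and (b) follow from Lemmas A.4, A.6 and A.7. For (c), define

$$\chi(\omega)=\{1-n^{C_1}\operatorname{dist}(\omega,\mathcal E_1)\}_+,\qquad\gamma_n(\theta;\theta_0)=\mathbb E_{\theta_0}[\chi F_n(\theta)] .$$

The function $\chi$ equals one on $\mathcal E_1$ and is supported in $\mathcal E_2$.

Every log-concave law on $\mathbb R$ satisfies a Poincaré inequality (Bobkov, 1999), and this inequality tensorizes. Thus $\operatorname{Var}u(\omega)\le C\,\mathbb E\|\nabla u\|^2$, with $C$ independent of $n$. By Lemma A.7(a), $\operatorname{Var}\{\chi F_n(\theta)\}\lesssim nM^{-4}$. The term involving $\nabla\chi$ is negligible because it vanishes on $\mathcal E_1$.

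Integrate this bound over $\theta$, and apply Markov's inequality followed by interpolation. For every $c>0$, with probability tending to one uniformly in $\theta_0$,

$$\sup_\theta|F_n'-\gamma_n'|\le n^c\sqrt nM^{-2}=n^cM^{-3/2}\sqrt N .$$

Taking $c<3\delta/2$ proves (c). ∎

**Lemma A.8.** (a) Outside an event of negligible probability, $\sup_\theta d_H(p^E_\theta,p^G_\theta)\lesssim M^{-2}$.

(b) There are variables $Z_n^*\Rightarrow N(0,1)$ with the following property. Let $\nu$ and $\nu'$ be data-dependent laws on $\Theta$ whose second moments about $\theta_0$ are $O_p(s_n^2)$, where $n^{-1}\le s_n\le n^{-c}$. Then

$$d_H(p^G_\nu,p^G_{\nu'})=\tfrac12(J_n/n)^{1/2}|Z_n^*|\,\Big|\int\theta\,\mathrm d(\nu-\nu')\Big|+o_p(s_nM^{-1/2}).$$

*Proof.* Append the state $x_{n+1}$ with no observation, so that $\psi_{n+1}=w_{n+1}=a_{k,n+1}=0$. By the chain rule for KL divergence, the optimal Gaussian for this system is the previous optimum multiplied by the model's transition density. Deleting one observation changes the statistics in (E2) and (E3) by $\lesssim1/M$. So Lemmas A.5 and A.7(b), which use only (E1)–(E3), apply to the enlarged system.

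We first expand the Hellinger distance. Let $P$ and $P'$ be laws for $u=x_{n+1}-X_{n+1}$ that are sub-Gaussian about zero at a scale $\lesssim M^{-1/2}$. Put $\Delta_k=\int u^k\mathrm d(P-P')$. At negligible cost, we may restrict both laws to $|u|\le\varepsilon$, and restrict their convolutions with $f$ to $\{z:|V(z)|\le l\}$. There, $f(z-u)=f(z)\{1+o(1)\}$ and $f^{(k)}(z-u)\lesssim f(z)$. Taylor's formula and $\int(f')^2/f=I$ give, for $r$ large and fixed,

$$d_H(f*P,f*P')-\{\tfrac12\sqrt I+o(1)\}|\Delta_1|\lesssim\sum_{k=2}^r|\Delta_k|+n^{-3}. \tag{18}$$

For (a), compare $\pi_1$ with the Gaussian approximation. Each $\Delta_k$ is a combination, with bounded coefficients, of the moments $\mathbb E_1{:}\xi_{n+1}^j{:}$ with $j\ge1$. Now apply Lemma A.7(b) and (18).

For (b), Lemma A.5 shows that the $k$-th moment of $N(\mu_{n+1},v_{n+1})$ has $\theta$-derivatives $\lesssim M^{-k/2}$. Hence $\Delta_k=o_p(s_nM^{-1/2})$ for $k\ge2$, and

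$$\Delta_1=\dot\mu_{n+1}(\theta_0)\int\theta\,\mathrm d(\nu-\nu')+o_p(s_nM^{-1/2}).$$

It remains to show that $Z_n^*=(nI/J_n)^{1/2}\dot\mu_{n+1}(\theta_0)\Rightarrow N(0,1)$. By Lemma A.5 and interpolation, $\dot\mu$ is within $o(M^{-1/2})$ of $\partial(Gb)=2GD'\zeta$ in sup norm. At $\theta_0$, the covariance matrix of $\zeta$ is $Q^2+IDG^2D'=Q$. So $\partial(Gb)$ has covariance matrix $4IKG^3=\dot G-\ddot G/2$.

To evaluate its last diagonal entry, note that $1-IG=(1+IK^{-1})^{-1}$. The prior covariance $K^{-1}$ for length $t-1$ is the leading block of that for length $t$. Cramer's rule therefore gives

$$-\sum_{t=1}^n\log\big(1-IG^{(t)}_{tt}\big)=\log\det(1+IK^{-1}),$$

where the right-hand side is for length $n$. Apply $\partial-\frac12\partial^2$ to both sides to obtain

$$\sum_{t=1}^nI\big(\dot G^{(t)}-\tfrac12\ddot G^{(t)}\big)_{tt}+O(n/M^2)=2\operatorname{tr}[(IG^{(n)})^2].$$

By Lemma A.3, the variance of $\partial(Gb)_{n+1}$ is thus $\{1+o(1)\}J_n/(nI)\asymp1/M$. This variable is the sum of a Gaussian term and an independent linear form in $\psi$. The coefficients of that form are entries of $\dot G$, which are $O(1/M)$. Lindeberg's theorem completes the proof. ∎
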